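# Sharp iteration counts for a finite convergence algorithm for linear-quadratic network games with random data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passacantando and Raciti proved that a sequence of linear systems finds the exact Nash equilibrium of a linear-quadratic network game with strategic complements and bounded strategies in finitely many steps. We estimate the number $T$ of these systems when the data are random. Suppose that, in suitable units, the interaction matrix has row sums at most $q<1$, and that the bounds (or the private returns) of the $n$ players are independent with bounded densities. For fixed $q$ and a fixed density bound, we prove that $\mathbb E\,T\le\sqrt{2\ln n/\ln(1/q)}+O(1)$ on every network. Next, consider connected, nearly regular networks of degree $d\to\infty$, with links of comparable strength and random bounds whose densities are also bounded below on a suitable interval. On all such networks, $T=(1+o(1))(\log_2\ln d+\sqrt{2\ln n/\ln d})$ with high probability. For the random instances used to test the algorithm, this gives $T=\log_2\ln n+O(1)$.

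**Keywords.** Network games; Nash equilibrium; active set method; policy iteration; probabilistic analysis

## 1. Introduction

In the network game of Ballester et al. [2], the marginal return of a player grows linearly with the actions of her neighbors. If actions are bounded above, as in [4], one has to determine which players sit at their bounds. Passacantando and Raciti [12] do this by solving a sequence of linear systems. Their main result [12, Theorem 3.1] states that, under the usual spectral condition, the exact equilibrium is reached after finitely many iterations. Their proof allows $n+1$ systems for $n$ players. Yet in their experiments, with up to 10,000 players, the average number stays below five.

The method is closely related to Chandrasekaran's algorithm for linear complementarity problems [6], to the primal-dual active set method [9], and to Howard's policy iteration [5, 13]. Termination in about $n$ steps is classical for this family [5, 6], and fast local convergence follows from its interpretation as a Newton method [9, 13, 14]. For policy iteration with randomly perturbed data, there are superpolynomial lower bounds for general Markov decision processes [8], and polynomial upper bounds for a variant applied to deterministic games [11]. Different algorithms compute approximate solutions of symmetric problems of this kind in nearly linear time [7], or with $\tilde O(n^{1/3})$ linear systems [15].

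In this paper we keep the algorithm of [12] and replace finite convergence by sharp estimates of the number $T$ of linear systems. Some assumption on the data is unavoidable, since every connected network admits bounds for which $T=n+1$ (Proposition 3.2). We assume that the bounds, or the private returns, are independent with densities at most $\kappa$, and that the interaction matrix has row sums at most $q<1$, both in suitable units. For fixed $q$ and $\kappa$, the standard combination of contraction and anti-concentration gives $T=O(\ln n)$. We obtain the following results.

- On every network, possibly directed and weighted, $\mathbb E\,T\le\sqrt{2\ln n/\ln(1/q)}+O(1)$ (Theorem 3.4). The leading constant is attained on directed cycles (Remark 2).
- If all links have weight $O(1/d)$, then with high probability $T$ is at most
$$\log_2\ln d+\sqrt{2\ln n/\ln d},$$
up to an error that is of lower order as $d\to\infty$ (Theorem 3.5).
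- Suppose that the bounds are random, with densities also bounded below on a suitable interval. Then the same expression is a lower bound on every connected, nearly regular network of degree $d$ with comparable link weights (Theorem 3.8). In this class, $n$ and $d$ alone determine $T$ to first order as $d\to\infty$, and they determine its order of magnitude for every $d$.

We know of no earlier bound of order $o(\ln n)$ for the exact termination of this iteration on general networks with random data. Our lower bounds concern this algorithm only, and our constants deteriorate as $q\to1$.

The bounded-density model, and the idea of removing a random coefficient to obtain an independent threshold, are standard in smoothed analysis; see [3]. Doubly exponential decay proved layer by layer is familiar from balanced allocations [1] and parallel peeling [10]. The main step here is a weighted count of the chains of players that can delay termination.

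The paper has three further sections. Section 2 presents the game, the algorithm and the random model. Section 3 contains the convergence analysis. Section 4 applies it to the delinquency instances of [12].

## 2. Network games

### 2.1. Notation and game formulation

Inequalities and minima of vectors are componentwise, and $\mathbf 1$ is the vector of ones. Let $G=(g_{ij})$ be a nonnegative $n\times n$ matrix with zero diagonal, where $n\ge2$. Player $i$ chooses $a_i\in[0,L_i]$ and receives
$$u_i(a)=-\tfrac12a_i^2+\alpha_ia_i+\phi\sum_{j=1}^ng_{ij}a_ia_j .$$
As in [12], we assume throughout that $\alpha_i,L_i,\phi>0$ and $\phi\rho(G)<1$, where $\rho$ denotes the spectral radius. The equilibrium of the game without bounds is $\bar a=(I-\phi G)^{-1}\alpha$.

We now choose units. Fix a deterministic vector $\hat\alpha\ge\alpha$ and put
$$v=(I-\phi G)^{-1}\hat\alpha,\qquad w_{ij}=\phi g_{ij}v_j/v_i .$$
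Row $i$ of $W=(w_{ij})$ sums to $1-\hat\alpha_i/v_i<1$. We fix $q\in(0,1)$ with $W\mathbf 1\le q\mathbf 1$.

If $\alpha$ is deterministic, one may take $\hat\alpha=\alpha$, so that $v=\bar a$. For example, on a regular graph with equal $\alpha_i$, this gives $W=\phi G$, and one may take $q=\phi\rho(G)$.

*From now on, $a_i$, $\alpha_i$ and $L_i$ are measured in units of $v_i$.* Then $0<\bar a\le\mathbf 1$, and the Nash equilibria are the solutions of
$$a=\min\{L,\ \alpha+Wa\}.\tag{1}$$
The right-hand side is an order-preserving contraction in the maximum norm. Hence (1) has a unique solution $a^*$, and $0<a^*\le\bar a$. This remains true if some bounds equal $+\infty$.

We will use the following comparison principle. If $\Phi$ is an order-preserving contraction with fixed point $y$, then $x\le\Phi(x)$ implies $x\le y$, and $x\ge\Phi(x)$ implies $x\ge y$.

### 2.2. The algorithm

The change of units does not affect the algorithm of [12], which reads as follows.

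**Algorithm 1.**

1. Solve $(I-W)\bar a=\alpha$. If $\bar a\le L$, stop. Otherwise set $C_0=\{i:\bar a_i>L_i\}$ and $k=0$.
2. Solve the system $a^k_i=L_i$ for $i\in C_k$, and $a^k_i=\alpha_i+(Wa^k)_i$ for $i\notin C_k$.
3. Set $z^k=\alpha+Wa^k$ and $C_{k+1}=\{i\in C_k:z^k_i\ge L_i\}$. If $C_{k+1}=C_k$, stop. Otherwise increase $k$ by one and return to step 2.

We denote by $T$ the total number of systems in steps 1 and 2. Thus $T=k+2$ if the algorithm stops at iteration $k$.

### 2.3. Random data

The network is deterministic. Let $\kappa\ge1$. Our upper bounds hold under either of the following assumptions.

**(R1)** The vector $\alpha$ is deterministic, and the $L_i$ are independent with densities at most $\kappa$.

**(R2)** The vector $L$ is deterministic, and the $\alpha_i$ are independent with densities at most $\kappa$.

The lower bounds use two further conditions.

**(P)** Assumption (R1) holds and $v=\bar a$. There is $\ell\in[0,1-1/\kappa]$ such that each $L_i$ is at least $\ell$ almost surely and has density at least $1/\kappa$ on $[1-q(1-\ell),\,1+1/\kappa]$.

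**(D)** $G$ is the adjacency matrix of a connected undirected simple graph whose degrees lie in $[d/\kappa,d]$, where $d\ge3$. On every edge, $1/(\kappa d)\le w_{ij}\le\kappa/d$.

For instance, (P) holds for every $\kappa\ge2$ if the original bounds are independent and uniform between one half and twice the unconstrained equilibrium actions.

Unless stated otherwise, constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $q$ and $\kappa$. *With high probability* (w.h.p.) means with probability tending to one as $n\to\infty$, for fixed $q$ and $\kappa$, uniformly in all other data.

## 3. Convergence analysis

### 3.1. Wrongly capped players

We continue the sequences of Algorithm 1 as constant sequences after termination, with $C_0=\emptyset$ if it stops in step 1. Put $a^{-1}=z^{-1}=\bar a$, and define
$$z^*=\alpha+Wa^*,\qquad m=L-z^*,\qquad f^k=z^k-z^*,$$
$$U=\{i:m_i>0\},\qquad B_k=C_k\cap U.$$
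We call $m_i$ the *margin* of player $i$. The set $B_k$ consists of the players who are held at their bounds at iteration $k$ although their equilibrium actions are smaller. We also put
$$b=(1-q)^{-2},\qquad M=\frac1{1-q}\sum_{r\ge1}W^r .$$
The row sums of $M$ are at most $b$, and its entries are at most $b\max_{i,j}w_{ij}$.

**Lemma 3.1.** *The following statements hold for every $k\ge0$.*

*(a) $\{i:0<m_i<f_i^{k-1}\}\subseteq B_k\subseteq\{i:0<m_i\le f_i^{k-1}\}$.*

*(b) $f^k_i=\sum_{j\in B_k}h^k_{ij}m_j$, where $w_{ij}\le h^k_{ij}\le(1-q)M_{ij}$ and $\sum_{j\in B_k}h^k_{ij}\le q$.*

*(c) If $B_k=\emptyset$, then $T\le k+2$. Otherwise $T\ge k+3$.*

*(d) If $i\in B_k$, then $m_i\le q^{k+1}$. If $i\in B_{k+1}$, then*
$$1\le\sum_{j\in B_k:\ m_j>m_i}M_{ij}\,\frac{m_j}{m_i}.\tag{2}$$

**Proof.** We first recall the monotonicity argument of [12]. Let $\Phi_k(x)_i$ equal $L_i$ for $i\in C_k$, and $\alpha_i+(Wx)_i$ otherwise. This is an order-preserving contraction with fixed point $a^k$. By (1), $a^*\le\Phi_k(a^*)$, so $a^*\le a^k$.

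We show by induction that
$$\Phi_k(a^{k-1})=\min\{L,z^{k-1}\}\le a^{k-1}.$$
This is clear for $k=0$. If it holds for $k$, then $a^k\le a^{k-1}$ by comparison, and hence $a^k=\Phi_k(a^k)\le\Phi_k(a^{k-1})\le L$. Outside $C_k$ we have $z^k_i=a^k_i\le L_i$. On $C_k$, step 3 selects the smaller of $L_i=a_i^k$ and $z_i^k$. This proves the claim for $k+1$. Consequently, $a^*\le a^k\le L$ for $k\ge0$, and $z^{-1}\ge z^0\ge z^1\ge\cdots$.

(a) By this monotonicity, $z_i^{k-1}>L_i$ implies $i\in C_k$. Conversely, $i\in C_k$ implies $z_i^{k-1}\ge L_i$. It remains to note that $z_i^{k-1}-L_i=f_i^{k-1}-m_i$.

(b) The vector $a^k-a^*$ vanishes outside $U$, since there $L_i=a_i^*\le a_i^k\le L_i$. It equals $m_i$ on $B_k$ and $f^k_i$ on $U\setminus B_k$. Let $E$ be the diagonal indicator matrix of $U\setminus B_k$. Since $f^k=W(a^k-a^*)$, the representation holds with
$$h^k=\sum_{r\ge0}(WE)^rW.\tag{3}$$
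The entrywise bounds follow. The vector $s=h^k\mathbf 1_{B_k}$ satisfies $s=W(\mathbf 1_{B_k}+Es)$. Hence $\|s\|_\infty\le q\max\{1,\|s\|_\infty\}$, which gives $\|s\|_\infty\le q$.

(c) If $B_k=\emptyset$, then $z^k=z^*$ by (b), and $z^*_i\ge L_i$ on $C_k$. So the stopping test is satisfied. Conversely, if the algorithm has stopped by iteration $k$, then $a^k$ solves (1), and so $B_k=\emptyset$.

(d) We have $f^{-1}=W(\bar a-a^*)\le q\mathbf 1$, so the first claim follows from (a) and (b) by induction. If $i\in B_{k+1}$, then $m_i\le\sum_{j\in B_k}h^k_{ij}m_j$. The terms with $m_j\le m_i$ contribute at most $qm_i$. Subtracting them and dividing by $(1-q)m_i$ gives (2). □

The next result shows that no assumption on a connected network alone can improve the worst-case count.

**Proposition 3.2.** *One always has $T\le n+1$. If $G$ is the adjacency matrix of a connected undirected graph, then for all admissible $\phi$ and $\alpha$ there are bounds $L$ with $T=n+1$.*

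**Proof.** By Lemma 3.1(a),(b), a player of largest margin leaves $B_k$ at each iteration. Moreover, $|U|\le n-1$ unless $T=1$. Hence $B_{n-1}=\emptyset$ and $T\le n+1$.

For the second claim, take $v=\bar a$. Number the players so that each $i\ge2$ has a neighbor with a smaller index. Let $a^*$ be the equilibrium when $L_n=1/2$ and the other players have no bounds. Then $n\notin U$, and connectedness gives $f^{-1}_i>0$ for $i<n$.

Let $w_0$ be the least positive entry of $W$. Choose $\eta>0$ smaller than $w_0^n$ and than all these $f_i^{-1}$, and set $L_i=a_i^*+\eta^i$ for $i<n$. The equilibrium is unchanged, and $m_i=\eta^i$ for $i<n$.

We claim that $B_k=\{k+1,\dots,n-1\}$ for $0\le k\le n-2$. This holds for $k=0$. If it holds for $k$, then player $k+1$ leaves at the next iteration. Each other $i\in B_k$ is joined to some $j\in B_k$ with $j<i$ by a path whose inner vertices lie in $\{1,\dots,k\}$. By (3), $f^k_i\ge w_0^nm_j>m_i$, so $i$ stays. Thus $B_{n-2}\ne\emptyset$ and $T\ge n+1$. □

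### 3.2. A bound for every network

The margins depend on each other through the equilibrium. The positive ones nevertheless satisfy a product bound.

**Lemma 3.3.** *Assume (R1) or (R2). For every set $S$ of players and every measurable $H\ge0$ on $(0,\infty)^S$,*
$$\mathbb E\big[H(m_S)\,1_{\{S\subseteq U\}}\big]\le\kappa^{|S|}\int H(t)\,dt.\tag{4}$$
*More generally, for measurable functions $\chi_l(x,t)\ge0$, $l\notin S$,*
$$\mathbb E\Big[H(m_S)1_{\{S\subseteq U\}}\prod_{l\in U\setminus S}\big(1+\chi_l(m_l,m_S)\big)\Big]\le\kappa^{|S|}\int H(t)\exp\Big(\kappa\sum_{l\notin S}\int_0^\infty\chi_l(x,t)\,dx\Big)dt.\tag{5}$$

**Proof.** Assume (R1). Let $a^S$ be the equilibrium after the bounds of the players in $S$ are removed, and let $z^S=\alpha+Wa^S$. These vectors depend only on the bounds outside $S$. If $S\subseteq U$, then $a^*$ solves the equation defining $a^S$. Hence $a^*=a^S$, and $m_i=L_i-z_i^S$ for $i\in S$. Conditioning on the bounds outside $S$ gives (4).

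Now assume (R2), and condition on the $\alpha_j$ with $j\notin S$. For $x\in\mathbb R^S$, let $a(x)$ be the unique vector that equals $x$ on $S$ and satisfies the equations of (1) outside $S$. Put $\Psi(x)=x-(Wa(x))_S$. If $S\subseteq U$, then $\alpha_S=\Psi(L_S-m_S)$.

The map $\Psi$ is affine on each of finitely many polyhedra covering $\mathbb R^S$. These are indexed by the set $F$ of uncapped players outside $S$, and the corresponding linear part is $I-P$, where
$$P=W_{SS}+W_{SF}(I-W_{FF})^{-1}W_{FS}.$$
Since $(I-W_{FF})^{-1}W_{FS}\mathbf 1\le\mathbf 1$, the nonnegative matrix $P$ has row sums at most $q$. Therefore
$$\det(I-P)=\exp\Big(-\sum_{r\ge1}\operatorname{tr}(P^r)/r\Big)\in(0,1],$$
and $\Psi$ does not increase volume. For a Borel set $X\subseteq(0,\infty)^S$, we obtain
$$\mathbb P(m_S\in X)\le\mathbb P\big(\alpha_S\in\Psi(L_S-X)\big)\le\kappa^{|S|}\operatorname{vol}(X).$$
This proves (4).

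To obtain (5), expand the product, apply (4) to each term, and use $1+y\le e^y$. □

In particular, the positive margins are almost surely distinct. Also, for $\tau>0$,
$$\mathbb P(0<m_i\le\tau\text{ for some }i)\le n\kappa\tau.\tag{6}$$

**Theorem 3.4.** *Assume (R1) or (R2), and put $\lambda=\ln(1/q)$ and $\Gamma=2\kappa/(1-q)^2$. For every integer $K\ge1$,*
$$\mathbb P(T>K+2)\le n\,\big(\Gamma q^{K/2}\big)^{K+1}.\tag{7}$$
*Consequently, for $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$T\le\sqrt{\frac{2\ln(n/\eta)}{\lambda}}+\frac{2\ln\Gamma}{\lambda}+3,$$
*and*
$$\mathbb E\,T\le\sqrt{\frac{2\ln n}{\lambda}}+\frac{2\ln\Gamma}{\lambda}+\sqrt{\frac{\pi}{2\lambda}}+3 .$$

**Proof.** Suppose that $j_K\in B_K$. Apply (2) to $j_K$, then to each player in the resulting sum, and so on. The ratios of margins telescope, giving
$$1\le\sum\frac{m_{j_0}}{m_{j_K}}\prod_{r=1}^KM_{j_rj_{r-1}}.$$
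The sum runs over chains with $j_r\in B_r$ and $m_{j_0}>\dots>m_{j_K}>0$. The players in such a chain are distinct, and $m_{j_r}\le q^{r+1}$.

Set $\tau=q^{K(K+1)/2}$. By (4), a fixed sequence of distinct players satisfies
$$\mathbb E\Big[\frac{m_{j_0}}{m_{j_K}}\,1_{\{0<m_{j_r}\le q^{r+1}\ \forall r,\ \ m_{j_K}>\tau\}}\Big]\le\kappa^{K+1}\,q\ln(1/\tau)\prod_{r=0}^{K-1}q^{r+1}\le\kappa^{K+1}\,\frac{K(K+1)}2\,\tau,$$
where we used $q\ln(1/q)\le1$. The sum of $\prod_rM_{j_rj_{r-1}}$ over all sequences $j_0,\dots,j_K$ is at most $nb^K$. Together with (6), this gives
$$\mathbb P(B_K\ne\emptyset)\le n\kappa\tau\Big(1+(b\kappa)^K\frac{K(K+1)}2\Big)\le n\kappa(2b\kappa)^K\tau\le n\Gamma^{K+1}\tau .$$
Lemma 3.1(c) now yields (7).

For $x>0$, take $K=\lceil x+2\ln\Gamma/\lambda\rceil$. Then (7) implies
$$\mathbb P\big(T>x+2\ln\Gamma/\lambda+3\big)\le ne^{-\lambda x^2/2}.$$
The probability bound follows by choosing $x$. The expectation bound follows by integrating $\min\{1,ne^{-\lambda x^2/2}\}$ over $x>0$. □

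**Remark 1.** The proof uses only equation (1), so $G$ may have a nonzero diagonal. Let $G$ be a transition matrix, $\phi$ a discount factor, $\alpha$ a running cost and $L$ a stopping cost. Then Algorithm 1 is policy iteration for optimal stopping, started from the policy that never stops. With a constant vector $\hat\alpha$, Theorem 3.4 applies to every finite Markov chain, with $q=\phi$.

### 3.3. Networks with weak links

If all links are weak, the margins along a chain typically decrease much faster than $q^r$. A slow step requires many other players with small margins, and this is unlikely enough to compensate for the delay.

**Theorem 3.5.** *Assume (R1) or (R2), and suppose that $w_{ij}\le\kappa/d$ for all $i,j$, where $d\ge3$. There is a constant $c$ such that, w.h.p.,*
$$T\le\log_2\ln d+\Big(1+c\,\frac{\ln\ln d}{\ln d}\Big)\sqrt{\frac{2\ln n}{\ln d}}+c .$$

**Proof.** For $d$ below any fixed constant, the claim follows from Theorem 3.4 with $\eta=1/n$. We may therefore assume that $d$ is sufficiently large in terms of $q$ and $\kappa$. Put
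$$D=\ln d,\qquad R=D^4,\qquad\theta=\frac{Rb\kappa}{d},\qquad\Lambda=\ln\frac1\theta,\qquad c_1=e^8b\kappa .$$
Then $R\ge4$, $\theta\ge1/d$, $\Lambda\ge\max\{D/2,8\}$ and $M_{ij}\le\theta/R$. Define the increasing function
$$\psi(t)=t\max\{c_1t,\theta\}.$$

Let $\varepsilon_0=1/(2c_1)$ and $\varepsilon_{r+1}=\psi(\varepsilon_r)$. This sequence decreases, and induction gives $c_1\varepsilon_r\le\max\{2^{-2^r},\theta\}$. Let $p$ be the least integer with $2^{-2^p}\le\theta$. Then
$$p\le\log_2D+2,\qquad\varepsilon_{p+j}\le\theta^{j+1}\quad(j\ge0).\tag{8}$$
Finally, let $k_*$ be the least integer with $q^{k_*}\le\varepsilon_0$, and set
$$J=\big\lceil\sqrt{2\ln n/\Lambda}\,\big\rceil,\qquad N=p+J,\qquad k_0=k_*+\lceil J/D\rceil .$$
We will prove that $B_{k_0+N}=\emptyset$ w.h.p.

*Step 1: two kinds of links.* For $0<s<t$, define
$$Z_i(s,t)=\frac1s\sum_{l:\ s<m_l<\min\{t,\psi^{-1}(s)\}}M_{il}\,m_l .$$
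Each term $M_{il}m_l/s$ is at most $1/R$, because $\psi^{-1}(s)\le s/\theta$.

A pair $(i,j)$ with $0<m_i<m_j$ is called *steep* if $m_i\le\psi(m_j)$. It is called *crowded* if it is not steep and $Z_i(m_i,m_j)\ge1/4$.

In (2), consider the indices $j$ for which $(i,j)$ is of neither kind. If there are any, let $j'$ be the one with the largest margin. Its term is at most $1/R\le1/4$. The other terms sum to at most $Z_i(m_i,m_{j'})<1/4$. Hence, almost surely, every $i\in B_{k+1}$ satisfies
$$1\le2\sum_{j\in B_k:\ (i,j)\text{ steep or crowded}}M_{ij}\frac{m_j}{m_i}.\tag{9}$$

Let $\tau=n^{-2}$. Iterating (9) from level $k_0+N$ down to level $k_0$, and using (6), we obtain
$$\mathbb P(B_{k_0+N}\neq\emptyset)\le\frac\kappa n+2^N\sum_{I\subseteq\{1,\dots,N\}}\ \sum_{j_0,\dots,j_N}\ \prod_{r=1}^NM_{j_rj_{r-1}}\ \mathbb E\Big[\frac{1_{\mathcal A}}{m_{j_N}}\Big].\tag{10}$$
Here the players $j_r$ are distinct. The event $\mathcal A$, which depends on $I$ and on the chain, requires that
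$$\tau<m_{j_N}<\dots<m_{j_0}\le q^{k_0},$$
and that $(j_r,j_{r-1})$ be crowded for $r\in I$ and steep for $r\notin I$.

*Step 2: the cost of crowded links.* Put $\nu=\min\{e^{-8},d^2q^{k_0}\}$ and $\xi=R\ln(1/\nu)$. Since $\psi^{-1}(s)=\min\{\sqrt{s/c_1},s/\theta\}$ and $\theta\ge b\kappa/d$, we have
$$b\kappa\,\psi^{-1}(s)^2/s\le\nu\qquad(0<s\le q^{k_0}).\tag{11}$$

Write $t_r=m_{j_r}$. For $r\in I$, bound the indicator of crowdedness by $\exp\big(\xi Z_{j_r}(t_r,t_{r-1})-\xi/4\big)$. The intervals $(t_r,t_{r-1})$ are disjoint and contain no margin of the chain. The product of these exponentials therefore equals $\nu^{R|I|/4}$ times a product as in (5), with
$$\chi_l(x,t)=\sum_{r\in I}\big(e^{\xi M_{j_rl}x/t_r}-1\big)\,1_{\{t_r<x<\min\{t_{r-1},\psi^{-1}(t_r)\}\}} .$$
By convexity, $e^{\xi y}-1\le Ry/\nu$ for $0\le y\le1/R$. Thus (11) gives $\kappa\sum_l\int\chi_l\,dx\le R|I|$. By (5), each crowded link contributes a factor of at most $e^R\nu^{R/4}\le\nu^{R/8}$.

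We claim that
$$\nu^{R/8}\le e^{-JD}\le\theta^J.\tag{12}$$
The second inequality follows from $\theta\ge1/d$. If $J\le D^3$, the first holds because $\nu^{R/8}\le e^{-D^4}$. If $J>D^3$, then, for large $d$ and with $\lambda=\ln(1/q)$,
$$\nu\le e^{2D-\lambda J/D}\le e^{-\lambda J/(2D)},\qquad\text{so}\qquad\nu^{R/8}\le e^{-\lambda JD^3/16}\le e^{-JD}.$$

*Step 3: the gain from steep links.* Among the first $r$ links, at least $r-|I|$ are steep. Hence $t_r\le\varepsilon_{\max\{r-|I|,0\}}$. By (8),
$$\prod_{r=0}^{N-1}\varepsilon_{\max\{r-|I|,0\}}\le\theta^{J(J+1)/2-J|I|}.$$
Indeed, for $|I|\le J$ the product is at most $\theta^{(J-|I|)(J-|I|+1)/2}$, while for $|I|>J$ the right-hand side is at least one.

We integrate in (5) over these ranges for $t_0,\dots,t_{N-1}$, and over $\tau<t_N\le1$. By (12), the factors depending on $|I|$ cancel:
$$\mathbb E\big[1_{\mathcal A}/m_{j_N}\big]\le\kappa^{N+1}\ln(1/\tau)\,\theta^{J(J+1)/2}.$$
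Substitution in (10) yields
$$\mathbb P(B_{k_0+N}\ne\emptyset)\le\frac\kappa n+2\ln n\cdot\kappa(4b\kappa)^N\cdot n\,\theta^{J(J+1)/2}.$$

The choice of $J$ gives $n\theta^{J(J+1)/2}\le e^{-\Lambda J/2}$. For large $d$, (8) and $J\ge1$ give $\kappa(4b\kappa)^N\le e^{\Lambda J/4}$. Since $\Lambda J/4\ge\sqrt{\ln n}$, the probability is at most $\kappa/n+2e^{-\sqrt{\ln n}}\ln n$, which tends to zero.

Thus, w.h.p., $T\le k_*+\lceil J/D\rceil+p+J+2$. The theorem follows from (8) and $\Lambda=D-O(\ln D)$. □

### 3.4. Matching lower bounds

In this subsection we assume (P), so that $\bar a=\mathbf 1$ and $\alpha=\mathbf 1-W\mathbf 1$. Put $\sigma=q/(2\kappa)$ and $\beta=\sigma/\kappa$. Then
$$\mathbb P(L_i\le1-\sigma)\ge\beta,\qquad\mathbb P(L_i>1)\ge\beta.\tag{13}$$
The first event implies $a_i^*\le1-\sigma$, and the second implies $i\in U$. Let $\mathcal F$ be the $\sigma$-field generated by $U$ and $a^*$.

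**Lemma 3.6.** *Conditionally on $\mathcal F$, the margins $m_i$, $i\in U$, are independent, and each has density at least $1/\kappa$ on $(0,\sigma]$.*

**Proof.** We have $\ell\mathbf 1\le\min\{L,\alpha+\ell W\mathbf 1\}$, so $a^*\ge\ell\mathbf 1$ by comparison. Hence $1-q(1-\ell)\le z_i^*\le1$.

Fix $S$, and let $a^S,z^S$ be as in Lemma 3.3. Uniqueness in (1) gives
$$\{U=S\}=\{z_j^S\ge L_j\ \ \forall j\notin S\}\cap\{L_i>z_i^S\ \ \forall i\in S\}.$$
The first event on the right depends only on the bounds outside $S$. On $\{U=S\}$, these bounds and $a^*=a^S$ determine each other. Therefore, given $\mathcal F$, the $L_i$ with $i\in U$ are independent, and each has its original law conditioned on $L_i>z_i^*$. This conditioning cannot decrease the density to the right of $z_i^*$, so (P) gives the claim. □

**Lemma 3.7.** *Let $w_0,\gamma\in(0,1)$, and let $J\ge0$ be an integer. Suppose that there are $Q$ pairwise disjoint sequences $j_{-1},j_0,\dots,j_J$ of distinct players with $w_{j_rj_{r-1}}\ge w_0$ for $0\le r\le J$. Put $\zeta=(1-\gamma)\beta^2$. With probability at least*
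$$1-\exp\big(-Q\,\zeta^{J+2}(\gamma w_0)^{(J+2)^2/2}\big),$$
*one of these sequences has the following properties: $j_0\in B_0$, $m_{j_0}<w_0$, and $j_0\in B_k$ implies $j_J\in B_{k+J}$ for every $k\ge0$.*

**Proof.** Let $t_r=\sigma(\gamma w_0)^{r+1}$. Call a sequence *prepared* if $a^*_{j_{-1}}\le1-\sigma$ and $j_0,\dots,j_J\in U$. Call it *successful* if, in addition, $\gamma t_r<m_{j_r}<t_r$ for $0\le r\le J$.

A successful sequence has $f^{-1}_{j_0}\ge w_0\sigma>m_{j_0}$, so $j_0\in B_0$ and $m_{j_0}<w_0$. If $j_r\in B_k$ and $r<J$, then Lemma 3.1(b) gives
$$f^k_{j_{r+1}}\ge w_0m_{j_r}>t_{r+1}>m_{j_{r+1}},$$
so $j_{r+1}\in B_{k+1}$. Thus a successful sequence has all the required properties.

By (13), the number of prepared sequences dominates a binomial variable with parameters $Q$ and $\beta^{J+2}$. Being prepared is an $\mathcal F$-measurable property. By Lemma 3.6, given $\mathcal F$, the prepared sequences succeed independently, each with probability at least
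$$y=\prod_{r=0}^J\frac{(1-\gamma)t_r}{\kappa}\ge\big((1-\gamma)\beta\big)^{J+2}(\gamma w_0)^{(J+2)^2/2}.$$
The probability that none succeeds is therefore at most $(1-\beta^{J+2}y)^Q\le\exp(-Q\beta^{J+2}y)$. □

**Remark 2.** Let $G$ be a directed cycle, let $\phi=q$, and let the $\alpha_i$ be equal. Lemma 3.7 applies with $w_0=q$ and $Q=\lfloor n/(J+2)\rfloor$. For fixed $\eta,\gamma\in(0,1)$, take
$$J=\Big\lfloor(1-\eta)\sqrt{2\ln n/\ln(1/(\gamma q))}\Big\rfloor.$$
The quantity in the exponent is then $n^{1-(1-\eta)^2-o(1)}$, so $T\ge J$ w.h.p. Letting $\eta\to0$ and $\gamma\to1$ shows that the leading constant in Theorem 3.4 cannot be reduced.

**Theorem 3.8.** *Assume (P) and (D). There is a constant $c$ such that, w.h.p.,*
$$\left|\,T-\log_2\ln d-\sqrt{\frac{2\ln n}{\ln d}}\,\right|\le c\left(1+\frac{\ln\ln d}{\ln d}\sqrt{\frac{\ln n}{\ln d}}\right).\tag{14}$$
*Moreover, for all $d\ge3$, w.h.p.,*
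$$T=\Theta\Big(\ln\ln d+\sqrt{\ln n/\ln d}\Big).$$

**Proof.** The upper bounds follow from Theorem 3.5. For the lower bounds we use the following form of Chernoff's inequality: a sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

*Step 1: the squaring phase.* Suppose in this step that $d\ge(\ln n)^3$. By (13), w.h.p. every player has at least $\beta d/(2\kappa)$ neighbors in $U$, and at least as many neighbors $j$ with $a_j^*\le1-\sigma$. This is an $\mathcal F$-measurable event, and on it $f_i^{-1}\ge\beta\sigma/(2\kappa^2)$ for all $i$.

Put $c_2=\beta/(32\kappa^3)$, $\delta_0=c_2\sigma$ and $\delta_{k+1}=c_2\delta_k^2$. For large $n$, let $k_1$ be the last index with $\delta_{k_1}\ge d^{-1/2}$. Since $c_2\delta_k=(c_2\delta_0)^{2^k}$, we have $k_1=\log_2\ln d+O(1)$.

Condition on $\mathcal F$, within the event above. By Lemma 3.6, for each $k\le k_1$, a given player has at least $\beta d\delta_k/(8\kappa^2)$ neighbors with margins in $(\delta_k/2,\delta_k]$, except with probability $\exp(-\beta\sqrt d/(32\kappa^2))$. Since $\sqrt d\ge(\ln n)^{3/2}$ and $d\le\kappa n$, this holds w.h.p. for all players and all $k\le k_1$ simultaneously.

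It follows by induction that
$$B_k\supseteq\{i:0<m_i\le\delta_k\}\qquad(0\le k\le k_1).$$
For $k=0$ this follows from $\delta_0<f_i^{-1}$. If it holds for $k$, then Lemma 3.1(b) gives, for every $i$,
$$f_i^k\ge\frac{\beta d\delta_k}{8\kappa^2}\cdot\frac1{\kappa d}\cdot\frac{\delta_k}2=2\delta_{k+1},$$
and Lemma 3.1(a) applies. In particular, $B_{k_1}$ is nonempty and contains every player with margin in $(0,d^{-1/2}]$.

*Step 2: a long chain.* Now let $d\ge3$ be arbitrary. We apply Lemma 3.7 with $w_0=1/(\kappa d)$ and $\gamma=1/2$. Put
$$\Lambda'=\ln(2\kappa d),\qquad J_0=\sqrt{2\ln n/\Lambda'},\qquad c_3=\lceil2+\ln(1/\zeta)\rceil,\qquad J=\lfloor J_0\rfloor-c_3-3.$$
Suppose first that $J\ge0$. Since $\Lambda'\ge\max\{1,\ln d\}$ and $J+2+c_3\le J_0-1$,
$$\ln\Big(n\,d^{-(2J+3)}\zeta^{J+2}e^{-\Lambda'(J+2)^2/2}\Big)\ge\frac{\Lambda'}2\big(J_0^2-(J+2+c_3)^2\big)\ge\frac{\Lambda'J_0}2\ge\sqrt{\frac{\ln n}2}.\tag{15}$$
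In particular, $n>d^{2J+3}$.

A ball of radius $r$ in $G$ has at most $d^{r+1}$ vertices. Since $G$ is connected, every vertex is therefore the start of a path with $J+1$ edges. A maximal set of vertices at pairwise distances greater than $2J+2$ has at least $nd^{-(2J+3)}$ elements. Paths with $J+1$ edges starting at these vertices are disjoint.

By (15) and Lemma 3.7, w.h.p. $B_J\ne\emptyset$. If $d\ge(\ln n)^3$, the player $j_0$ given by the lemma has margin below $1/d$. By Step 1, w.h.p. she lies in $B_{k_1}$, and hence $B_{k_1+J}\ne\emptyset$.

If $J<0$, then $J_0=O(1)$, and we use only $T\ge1$ or Step 1. In all cases, Lemma 3.1(c) gives, w.h.p.,
$$T\ge J_0-O(1),\qquad\text{and}\qquad T\ge\log_2\ln d+J_0-O(1)\quad\text{if }d\ge(\ln n)^3.\tag{16}$$

Finally, $J_0\ge(1-O(1/\ln d))\sqrt{2\ln n/\ln d}$. If $d<(\ln n)^3$, the term $\log_2\ln d$ is absorbed by the right-hand side of (14). This proves (14). The order estimate follows from (16), $T\ge1$ and $J_0=\Theta(\sqrt{\ln n/\ln d})$. □

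Thus, under (P) and (D), bounded-degree networks require $\Theta(\sqrt{\ln n})$ systems. As $d\to\infty$, formula (14) determines $T$ up to a factor $1+o(1)$. For $d\ge\exp((\ln n)^{2/5})$, it determines $T$ up to an additive constant.

## 4. Application to a network-game model of delinquency

The scalability experiments in [12, Section 5.2] use the following instances, which we describe in the original units. The edges of $G$ are drawn independently with a fixed probability, and $\phi=q_0/\rho(G)$ with $q_0\in(0,1)$. The returns are $\alpha=(3+r)\mathbf 1$, where $r\in[-1,1]$ is a common shock. Given $G$, the bounds are independent and uniform on
$$\Big[\tfrac12\min_j\bar a_j^\circ,\ 2\max_j\bar a_j^\circ\Big],$$
where $\bar a^\circ$ is the unconstrained equilibrium for $r=0$.

**Corollary 4.1.** *Fix a positive edge probability, $q_0\in(0,1)$ and $r\in[-1,1]$. With probability tending to one as $n\to\infty$, these instances satisfy*
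$$T=\log_2\ln n+O(1),$$
*where the constant depends only on $q_0$.*

**Proof.** With probability tending to one, $G$ is connected, its largest degree $d$ is of order $n$, and all degrees are $(1+o(1))d$. Condition on such a graph.

Since $\rho(G)$ lies between the smallest and largest degrees, the row sums of $\phi G$ are $q_0+o(1)$. Hence $\bar a_i=(1+o(1))(3+r)/(1-q_0)$, uniformly in $i$. With $v=\bar a$, every edge has weight $w_{ij}=(1+o(1))q_0/d$. Each normalized bound is uniform on an interval with endpoints $\ell_0+o(1)$ and $4\ell_0+o(1)$, where
$$\ell_0=\frac{3}{2(3+r)}\in\Big[\frac38,\frac34\Big].$$

Take $q=(1+q_0)/2$ and $\ell=\ell_0-(1-q)/8$. Then $1-q(1-\ell)\ge\ell_0+(1-q)/8$ and $4\ell_0\ge3/2$. For large $n$, conditions (P) and (D) therefore hold with a constant $\kappa$ depending only on $q_0$. Since $\ln d=(1+o(1))\ln n$, the claim follows from (14). □

The corollary is asymptotic, but it is consistent with the counts in [12, Table 5]. Squaring $n$ increases $\log_2\ln n$ by exactly one. Between $n=100$ and $n=10{,}000$, the six reported averages increase by amounts between $0.54$ and $1.12$. The corollary also shows that the edge probability does not enter the leading term, in line with the weak dependence on network density observed there.
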